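# Sharp finite sample radii for the least-squares confidence ellipsoid with arbitrary inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the classical confidence ellipsoid for the least-squares estimate must be enlarged to be valid with $N$ data points. For Gaussian ARX systems of order $n$, with poles of modulus at most $\eta\le1$ and arbitrary inputs and initial conditions, the smallest valid threshold at level $1-\delta$ is, up to absolute constants,

$$n+\min\Big\{N,\ n^2,\ \frac{n^3}{(1-\eta)N}\Big\}+\log\frac1\delta .$$

In particular, a threshold depending only on $n$ and $\delta$ serves for every sample size and every non-explosive system, but it must be quadratic in $n$. When $(1-\eta)N/n^2\to\infty$ we also find the leading correction to the $\chi^2$ quantile, which is $4n^3(1+\eta)/((1-\eta)N)$. In this regime the asymptotic ellipsoid keeps its nominal level uniformly if and only if $(1-\eta)N/n^{5/2}\to\infty$. The finite sample upper bound extends to closed-loop data and to the noise-induced error of an undermodelled fit.

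*Keywords:* System identification; Least squares; Confidence ellipsoids; Finite sample properties; Self-normalised martingales

## 1. Introduction

In this paper we study the ellipsoid that is routinely reported with a least-squares model. It is centred at the estimate, its shape is given by the sample covariance of the regressors, and its size is read from a $\chi^2$ table (Ljung, 1999). The last step is justified only asymptotically. We ask what the size should be for a finite record, and when the table can be trusted.

Weyer and Campi (2002) derived non-asymptotic ellipsoids of nearly this shape, allowing for undermodelling. Their bounds require prior information on the poles, zeros and gain of the system, and they deteriorate exponentially with its order. The true dependence on the order, the pole locations and the number of data points was left open.

Later work has followed two main lines. The first replaces the ellipsoid by regions built from randomised tests (Campi & Weyer, 2005; Csáji, Campi, & Weyer, 2015). These have exact coverage under weak noise assumptions. For ARX systems their known relation to the classical ellipsoid is asymptotic (Carè, Weyer, Csáji, & Campi, 2024).

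The second line uses self-normalised martingales (Lai & Wei, 1982; de la Peña, Lai, & Shao, 2009; Abbasi-Yadkori, Pál, & Szepesvári, 2011; Ziemann et al., 2023). For ordinary least squares, the recent bounds of Simpson, Baumgärtner, Köhler, and Diehl (2026) compare the Gram matrix with a matrix chosen in advance. They contain a log-determinant and a factor measuring the mismatch, which are removed when the Gram matrix is assumed to concentrate. Chen, Qian, Rakhlin, and Zhivotovskiy (2026) show that no non-trivial scale-invariant bound exists for general predictable regressors in dimension two or more. Their positive result in these dimensions requires the conditional laws of the regressors to have bounded densities with respect to a fixed measure, which fails for vectors of lagged outputs.

We show that time invariance and the absence of explosive poles suffice for a bound with no regulariser, no log-determinant and no excitation condition. We then show that the bound has the right order in all its variables. The excess over the $\chi^2$ threshold comes from an interaction between the input and the lagged outputs. For first-order models this is a familiar source of bias (Nickell, 1981; Kiviet & Phillips, 2009). Here its worst-case size is found for every order.

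Section 2 describes the setting. Section 3 gives the non-asymptotic ellipsoid (Theorem 1), its sharpness (Theorem 2) and the exact correction to the asymptotic theory (Theorem 3). The appendices contain the technical work.

## 2. Identification setting

### 2.1. The data generation mechanism

Our main object is the system

$$A_0(q^{-1})y(t)=B_0(q^{-1})u(t)+e(t),\qquad t=1,\dots,N, \tag{1}$$

where $q^{-1}$ is the backward shift and $e(1),\dots,e(N)$ are independent $N(0,\sigma^2)$ variables. The polynomials are real, $B_0$ has degree at most $n$, $B_0(0)=0$, and

$$A_0(z)=\prod_{i=1}^n(1-\alpha_iz),\qquad |\alpha_i|\le\eta\le1 .$$

The input and the initial conditions may be deterministic or random, provided they are jointly independent of $e=[e(1),\dots,e(N)]^T$. We write $\mathcal E(n,N,\eta)$ for the set of all such experiments.

### 2.2. Model class

The predictors are $\hat y(t,\theta)=\phi^T(t)\theta$, with

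$$\phi(t)=[-y(t-1),\dots,-y(t-n),u(t-1),\dots,u(t-n)]^T .$$

Thus (1) reads $y(t)=\phi^T(t)\theta_0+e(t)$. Theorem 1 uses only the following property of the regressors.

**Assumption 1.** The vectors $\phi(t)\in\mathbb R^d$ satisfy

$$\phi(t)=\bar\phi(t)+\sum_{k=1}^{t-1}f_ke(t-k),\qquad F(z):=\sum_{k\ge1}f_kz^k=\frac{P(z)}{D(z)} .$$

The sequence $\bar\phi$ is independent of $e$. The real vector polynomial $P$ has degree at most $\nu$, where $\nu\ge1$. The polynomial $D(z)=\prod_{i=1}^{\nu}(1-\alpha_iz)$ is real, with $|\alpha_i|\le\eta\le1$.

The assumption holds with $d=2n$ in each of the following cases.

* For (1), take $\nu=n$.
* For (1) in closed loop with a linear time-invariant controller of order $n_c$ and an independent reference, take $\nu=n+n_c$. Here $\eta$ bounds the closed-loop poles.
* For the open-loop system $y=G_0u+H_0e$ of Weyer and Campi (2002), with $H_0$ monic of order $n_0$, take $\nu=n+n_0$. Here $\eta$ bounds the poles of $H_0$, and $G_0$ is unrestricted.

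### 2.3. The identification criterion

Let $\hat\theta_N$ minimise $V_N(\theta)=N^{-1}\sum_t(y(t)-\phi^T(t)\theta)^2$. Let $\bar\theta_N$ minimise the same cost with $y(t)$ replaced by the ideal prediction $y(t)-e(t)$. When the system belongs to the model class, we take $\bar\theta_N=\theta_0$. Otherwise $\bar\theta_N$ is the model closest to the ideal predictor on the observed record.

Let $\Phi$ have rows $\phi^T(t)$, and put $R_N=\Phi^T\Phi/N$. The vector $\Phi(\hat\theta_N-\bar\theta_N)$ is the orthogonal projection of $e$ on the range of $\Phi$. Hence, even if the minimisers are not unique,

$$W:=\frac N{\sigma^2}(\hat\theta_N-\bar\theta_N)^TR_N(\hat\theta_N-\bar\theta_N)=\frac1{\sigma^2}\sup_\psi\big(2e^T\Phi\psi-\|\Phi\psi\|^2\big). \tag{2}$$

The asymptotic ellipsoid for (1) corresponds to $W\le\chi^2_{2n,1-\delta}$, where $\chi^2_{k,p}$ is the $p$-quantile of $\chi_k^2$. The quantity we wish to find is

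$$r^*(n,N,\eta,\delta)=\inf\{r:\ \Pr\{W\le r\}\ge1-\delta\text{ for every experiment in }\mathcal E(n,N,\eta)\}.$$

## 3. The main results

We first bound $W$ from above, then show that the bound is attained up to constants, and finally identify the constant for long records. The letters $c_0$ and $C$ denote positive absolute constants, and $C$ may change from line to line. Division by $1-\eta=0$ gives $+\infty$.

**Theorem 1.** *Suppose that Assumption 1 holds. Put $\bar d=d+\nu$ and*

$$\Lambda=\min\Big\{\frac N4,\ \ 15\bar d+50\,\nu\bar d\,\min\Big(1,\frac{33\bar d}{(1-\eta)N}\Big)\Big\}.$$

*Then $E\exp(W/6)\le\exp\Lambda$. Consequently, for all $N$ and all $\delta\in(0,1)$,*

$$\Pr\Big\{(\hat\theta_N-\bar\theta_N)^TR_N(\hat\theta_N-\bar\theta_N)\le\frac{6\sigma^2}{N}\Big(\Lambda+\log\frac1\delta\Big)\Big\}\ge1-\delta. \tag{3}$$

**Proof.** See Appendix A. Inequality (3) then follows from Markov's inequality. □

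With $\eta=1$, the ellipsoid requires no stability margin and no bound on the gain, zeros, input or initial state.

For (1), the noise variance can also be eliminated. Put $r=6(\Lambda+\log(1/\delta))$ and suppose that $\chi^2_{N,\delta}>r$. Since $NV_N(\hat\theta_N)=\|e\|^2-\sigma^2W$, with probability at least $1-2\delta$ we have

$$(\hat\theta_N-\theta_0)^TR_N(\hat\theta_N-\theta_0)\le\frac{r\,V_N(\hat\theta_N)}{\chi^2_{N,\delta}-r}.$$

Both structural assumptions are needed for a bound independent of $N$. In Example 1 of Lai and Wei (1982), which has time-varying linear feedback, $W$ grows like $\log N$. For an explosive example, take $y(t)=\rho y(t-1)+e(t)$ with $\rho>1$, $y(0)=0$ and $u(t)=\rho^t$. The range of $\Phi$ then contains $v(t)=\sum_{s=t}^N\rho^{t-s}e(s)$. Thus $\sigma^2W\ge(e^Tv)^2/\|v\|^2$, and $W/N\ge1-\rho^{-2}-o_P(1)$.

The product $\nu\bar d$ in Theorem 1 is much larger than the number of parameters. The next theorem shows that it cannot be avoided.

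**Theorem 2.** *Let $N\ge2n$, $0\le\eta\le1$ and $0<\delta\le1/2$, and put*

$$\Delta=\min\Big\{N,\ n^2,\ \frac{n^3}{(1-\eta)N}\Big\}.$$

*Then*

$$c_0\Big(n+\Delta+\log\frac1\delta\Big)\le r^*(n,N,\eta,\delta)\le C\Big(n+\Delta+\log\frac1\delta\Big). \tag{4}$$

*Moreover, $\mathcal E(n,N,\eta)$ contains a strictly stable system, in steady state under a multisine input, for which*

$$\Pr\{W\le r\}\le C(n+r)/\Delta\qquad\text{for all }r>0. \tag{5}$$

The input in this example is persistently exciting of order $n$. Its amplitude and $B_0$ are arbitrary, so a high signal-to-noise ratio does not help.

For fixed $\delta$, three consequences are worth noting.

* Without a stability margin, the worst-case coverage of the asymptotic ellipsoid is $O(1/n)$ for every $N\ge n^2$.
* Even with all poles at the origin, it is $O(n^{-1/2})$ when $N$ is of order $n^{3/2}$.
* A threshold of the classical order $n$ is valid as soon as $(1-\eta)N\ge n^2$.

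**Proof.** The upper bound is Theorem 1 with $\nu=n$ and $\bar d=3n$. Appendix B constructs an experiment satisfying (5), in which $W$ also dominates a $\chi^2_n$ variable. The domination gives

$$r^*\ge\chi^2_{n,1-\delta}\ge(n+\log(1/\delta))/C.$$

Since $1-\delta\ge1/2$, inequality (5) gives $\Delta\le C(n+r^*)$. Together these prove the lower bound. □

**Theorem 3.** *Let $n$, $N$ and $\eta<1$ vary along a sequence such that $(1-\eta)N/n^2\to\infty$. Fix $\delta\in(0,1)$. Then*

$$r^*(n,N,\eta,\delta)=\chi^2_{2n,1-\delta}+(4+o(1))\,\frac{1+\eta}{1-\eta}\,\frac{n^3}{N}+o(\sqrt n). \tag{6}$$

*If, in addition, $\dfrac{1+\eta}{1-\eta}\dfrac{n^{5/2}}N\to\tau\in[0,\infty]$, then*

$$\inf_{\mathcal E(n,N,\eta)}\Pr\{W\le\chi^2_{2n,1-\delta}\}\ \longrightarrow\ \mathcal N\big(\mathcal N^{-1}(1-\delta)-2\tau\big), \tag{7}$$

*where $\mathcal N$ is the standard normal distribution function.*

**Proof.** See Appendix C. □

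Thus the shape and the size of the classical ellipsoid become reliable at different sample sizes. A constant enlargement suffices from $N$ of order $n^2/(1-\eta)$. The $\chi^2$ table itself needs $N\gg n^{5/2}/(1-\eta)$. Strictly between these two scales, its worst-case coverage tends to zero.

## 4. Concluding remarks

We have found how the finite sample size of the least-squares ellipsoid depends on the order, the pole radius, the number of data points and the confidence level. The answer is sharp up to absolute constants for every $N\ge 2n$, and its leading correction is exact for long records.

The results have some limitations. The numerical constants in Theorems 1 and 2 are conservative, and the proofs use Gaussian noise. The lower bounds concern ellipsoids with the classical centre and shape and a non-random threshold, so they leave room for bias-corrected regions. Under undermodelling, Theorem 1 controls the distance to $\bar\theta_N$. It does not bound the further distance from $\bar\theta_N$ to the minimiser of the expected cost, which is the target in Weyer and Campi (2002).

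## Appendix A. Proof of Theorem 1

After some reductions in Section A.1, we pass to the frequency domain, where different frequencies are independent (Lemma A.1). We then bound the exponential moment by a deterministic expression involving rational functions (Lemma A.2). An inequality of Remez type (Lemma A.3) controls that expression, and Section A.5 combines the estimates.

### A.1. Notation and reductions

We take $\sigma=1$ and condition on $\bar\phi$. We may assume $\eta<1$. Indeed, (2) shows that $W$ is lower semicontinuous in $\Phi$, so the case $\eta=1$ follows by shrinking the poles and applying Fatou's lemma.

Since $W\le\|e\|^2$, we have $\log Ee^{W/6}\le\frac N2\log\frac32\le0.203N$. This proves the bound $N/4$, and it proves the whole theorem when $N\le72\bar d$. From now on, $N>72\bar d$.

Call $m$ *admissible* if $m=p/D$, where $p$ is a real polynomial of degree at most $\nu$ with $p(0)=0$. Functions of $z$ are regarded as functions of $\omega$ through $z=e^{-i\omega}$. We write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$, and $|\mathcal A|$ for the normalised measure of a set of frequencies. Put $L=\lfloor N/2\rfloor$ and $\omega_j=(2j-1)\pi/N$ for $j=1,\dots,N$.

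### A.2. Passage to the frequency domain

We absorb the end effects into additional regressors, as is customary in frequency domain identification (Pintelon, Schoukens, & Vandersteen, 1997).

**Lemma A.1.** *Almost surely $W\le\xi^2+2V$, where*

$$V=\sup_{\psi\in\mathbb R^k}\sum_{j=1}^L\big(2\operatorname{Re}\bar Z_jv_j(\psi)-|v_j(\psi)|^2\big),\qquad v_j(\psi)=b_j(\psi)+m_\psi(\omega_j)Z_j,$$

*and the following hold.*

1. *The variables $\xi,Z_1,\dots,Z_L$ are independent. Each $Z_j$ has density $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$, and $\xi$ is either zero or standard normal.*
2. *We have $k\le\bar d$. The maps $\psi\mapsto b_j(\psi)$ and $\psi\mapsto m_\psi$ are deterministic and real-linear, and every $m_\psi$ is admissible.*
3. *The real $2L\times k$ matrix $\Psi$ of the map $\psi\mapsto(\operatorname{Re}v_j,\operatorname{Im}v_j)_j$ has rank $k$ almost surely.*

**Proof.** Extend $e$ to all integers by $\tilde e(t+N)=-\tilde e(t)$. For $1\le t\le N$,

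$$\phi(t)=\bar\phi(t)+F(q^{-1})\tilde e(t)-\sum_{l\ge t}f_l\tilde e(t-l).$$

Each component of the last sum lies in the deterministic space

$$\{x\in\mathbb R^N:\ D(q^{-1})x(t)=0\text{ for }\nu<t\le N\},$$

which has dimension $\nu$. Append a basis of this space to the regressors and then drop the last sum. The range of the resulting matrix contains that of $\Phi$, so the supremum in (2) can only increase.

Let $\hat x_j=N^{-1/2}\sum_tx(t)e^{-i\omega_jt}$. The numbers $\sqrt2\operatorname{Re}\hat x_j$ and $\sqrt2\operatorname{Im}\hat x_j$, $j\le L$, form orthonormal coordinates on $\mathbb R^N$, together with the coefficient at $\omega=\pi$ when $N$ is odd. Set $Z_j=\hat e_j$, and let $\xi$ be the remaining coordinate of $e$, if there is one. The $j$th coefficient of $m(q^{-1})\tilde e$ is $m(\omega_j)Z_j$. The remaining coordinate contributes at most $\xi^2$ to (2). This proves the inequality and items 1 and 2.

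The minors of $\Psi$ are polynomials in Gaussian variables. Choose a largest minor that is not identically zero and keep only its columns. Almost surely this leaves the range unchanged, and it gives item 3. □

### A.3. A comparison of Gaussian integrals

The next argument is related to the method of mixtures (de la Peña et al., 2009). We integrate against Lebesgue measure, which has no preferred scale. The resulting determinant is expanded by the Cauchy–Binet formula, as in volume sampling (Dereziński & Warmuth, 2017).

For admissible $m,\tilde m$ and an integer $\ell\ge2$, define

$$\varrho=|m|^2+|\tilde m|^2,\qquad \kappa=1-2\operatorname{Re}m+3\varrho,\qquad H_\ell=\log\frac{1+2e^{-\ell}\varrho}{\kappa}.$$

Direct expansion gives

$$\tfrac12\big(|1-2m|^2+1+2\varrho\big)\le\kappa\le2(1+2\varrho), \tag{A.1}$$

and hence

$$-\ell-\log2\le H_\ell\le\log2. \tag{A.2}$$

**Lemma A.2.** *We have $\log Ee^{V/3}\le\Lambda_0$, where*

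$$\Lambda_0=\sup_{m,\tilde m}\ \inf_{\ell\ge2}\Big\{3\bar d(\ell+1)+\frac N2\langle H_\ell\rangle\Big\}.$$

**Proof.** Taking $m=\tilde m=0$ shows that $\Lambda_0>0$, so we may assume $k\ge1$. Fix $\psi,\tilde\psi\in\mathbb R^k$, and put $m=m_\psi$, $\tilde m=m_{\tilde\psi}$ and $\mu=e^{-\ell}$. Regard $v=v_j(\psi)$ and $\tilde v=v_j(\tilde\psi)$ as affine functions of $z=Z_j$. Define

$$w_j(z)=\pi^{-1}\exp\{-|z|^2+2\operatorname{Re}\bar zv-3|v|^2-3|\tilde v|^2\},$$

$$w_{j,\ell}(z)=(2\pi)^{-1}\exp\{-|z|^2/2-\mu|v|^2-\mu|\tilde v|^2\}.$$

The first exponent is at most the second, because $|z-2v|^2\ge0$ and $\mu\le1$. Each exponent equals its maximum minus a multiple of the squared distance to its maximiser. The two multiples are $\kappa(\omega_j)$ and $\frac12+\mu\varrho(\omega_j)$. Therefore

$$w_j\le2w_{j,\ell},\qquad \int_{\mathbb C}w_j\le e^{H_\ell(\omega_j)}\int_{\mathbb C}w_{j,\ell}. \tag{A.3}$$

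For a set $J$ of $k$ rows of $\Psi$, let

$$T_J=\int_{\mathbb C^L}(\det\Psi_J)^2\prod_jw_j,\qquad T_{J,\ell}=\int_{\mathbb C^L}(\det\Psi_J)^2\prod_jw_{j,\ell}.$$

By Cauchy–Binet, $\sum_J(\det\Psi_J)^2=\det\Psi^T\Psi$. Carrying out the Gaussian integrals over $\psi$ and $\tilde\psi$ first, we obtain

$$Ee^{V/3}=\Big(\frac3\pi\Big)^k\iint\sum_JT_J\,d\psi\,d\tilde\psi,\qquad 1=\Big(\frac\mu\pi\Big)^k\iint\sum_JT_{J,\ell}\,d\psi\,d\tilde\psi. \tag{A.4}$$

The minor $\det\Psi_J$ depends on at most $k$ of the $Z_j$. For these indices use the first inequality in (A.3), and for all other indices use the second. With (A.2), this gives

$$T_J\le\exp\Big\{\bar d(\ell+\log4)+\sum_{j=1}^LH_\ell(\omega_j)\Big\}T_{J,\ell}. \tag{A.5}$$

We next replace the sum by an integral. Each set $\{H_\ell>h\}$ is the positivity set of a trigonometric polynomial of degree at most $\nu$. It consists of at most $\nu$ arcs, so it contains at most $N|\{H_\ell>h\}|+\nu$ of the $N$ grid points. Integrating over the range (A.2) yields

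$$\sum_{j=1}^NH_\ell(\omega_j)\le N\langle H_\ell\rangle+\nu(\ell+\log4).$$

Since $H_\ell$ is even, and since $-H_\ell(\pi)\le\ell+\log 2$,

$$\sum_{j=1}^LH_\ell(\omega_j)\le\frac N2\langle H_\ell\rangle+\frac{\nu+1}2(\ell+\log4). \tag{A.6}$$

Now $\bar d\ge\nu+1\ge2$. For $\ell\ge2$,

$$\ell\log2+\bar d(\ell+\log3)+\tfrac32\bar d(\ell+\log4)\le\bar d(2.85\ell+3.18)\le3\bar d(\ell+1).$$

Thus (A.5) and (A.6) imply

$$\Big(\frac3\pi\Big)^kT_J\le\exp\Big\{3\bar d(\ell+1)+\frac N2\langle H_\ell\rangle\Big\}\,2^{-\ell}\Big(\frac{e^{-\ell}}\pi\Big)^kT_{J,\ell}.$$

We may choose $\ell$ separately for each $(\psi,\tilde\psi)$. The left-hand side is therefore at most

$$e^{\Lambda_0}\sum_{\ell\ge2}2^{-\ell}(e^{-\ell}/\pi)^kT_{J,\ell}.$$

Sum over $J$, integrate, and apply (A.4). □

### A.4. Bound on the peaks of a rational function

The following is an integrated inequality of Remez type. See Borwein and Erdélyi (1995) for the classical versions.

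**Lemma A.3.** *Let $g=\log(1+2\varrho)$ and $0<x\le1/4$. If $|\{g>h\}|\le x$, then*

$$\langle(g-h)_+\rangle\le\nu\min\Big\{11x,\ \frac{20x^2}{1-\eta}\Big\}.$$

**Proof.** The function $|D|^2(1+2\varrho)$ is a positive trigonometric polynomial of degree at most $\nu$. By spectral factorisation,

$$g(z)=\text{const}+\sum_{i=1}^\nu\big(\log|1-\beta_iz|^2-\log|1-\alpha_iz|^2\big),\qquad|\beta_i|<1 .$$

This formula extends $g$ harmonically to the unit disc. Put $s=(1-2x)/(1+2x)$, so that $(1-s)/\sqrt s\le5x$. For $|z|=1$,

$$|1-s\beta z|^2=s|1-\beta z|^2+(1-s)(1-s|\beta|^2)\ge s|1-\beta z|^2,$$

and $|1-s\alpha z|\le s|1-\alpha z|+1-s$. Consequently,

$$g(z)\le g(sz)+2\sum_{i=1}^\nu\log\Big(1+\frac{5x}{|1-\alpha_iz|}\Big). \tag{A.7}$$

Let $f=(g-h)_+$ and $\mathcal A=\{g>h\}$. The Poisson kernel at radius $s$ is at most $(1+s)/(1-s)=1/(2x)$. Hence $g(sz)-h\le\langle f\rangle/(2x)$. Subtracting $h$ in (A.7) and integrating over $\mathcal A$ gives

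$$\langle f\rangle\le\tfrac12\langle f\rangle+2\sum_{i=1}^\nu\Big\langle1_{\mathcal A}\log\Big(1+\frac{5x}{|1-\alpha_iz|}\Big)\Big\rangle .$$

Since $|1-\alpha_iz|\ge1-\eta$, each average in the sum is at most $5x^2/(1-\eta)$. Also, $|1-ae^{i\vartheta}|\ge|\sin(\vartheta/2)|\ge|\vartheta|/\pi$ for $0\le a\le1$ and $|\vartheta|\le\pi$. Each average is therefore also at most

$$\int_0^x\log(1+5x/t)\,dt=(6\log6-5\log5)x<2.71x .$$

Both bounds follow. □

### A.5. Completion of the proof

Fix admissible $m$ and $\tilde m$. By (A.1) and the arithmetic–geometric mean inequality, $\kappa\ge|1-2m|e^{g/2}$. The function $1-2m$ is analytic on the closed unit disc and equals one at the origin. Jensen's formula gives $\langle\log|1-2m|\rangle\ge0$, so

$$\langle\log\kappa\rangle\ge\tfrac12\langle g\rangle. \tag{A.8}$$

Put $x=18\bar d/N<1/4$. Choose $h\ge0$ with $|\{g>h\}|\le x\le|\{g\ge h\}|$, and let $\ell$ be the integer in $[h+2,h+3)$.

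For $t\ge0$, the derivative of $\log(1+e^{-\ell}(e^t-1))$ is at most $\min(1,e^{t-\ell})$. It follows that

$$\log(1+2e^{-\ell}\varrho)\le e^{-2}\min(g,h)+(g-h)_+ .$$

Combining this with (A.8), we get

$$\langle H_\ell\rangle\le\tfrac12\langle(g-h)_+\rangle-(\tfrac12-e^{-2})\langle\min(g,h)\rangle\le\tfrac12\langle(g-h)_+\rangle-\tfrac13xh .$$

Since $Nx/6=3\bar d$, the terms proportional to $h$ cancel:

$$3\bar d(\ell+1)+\frac N2\langle H_\ell\rangle\le12\bar d+\frac N4\langle(g-h)_+\rangle .$$

Lemma A.3 now gives

$$\Lambda_0\le12\bar d+50\nu\bar d\min\Big(1,\frac{33\bar d}{(1-\eta)N}\Big).$$

Finally, Lemmas A.1 and A.2 give $Ee^{W/6}\le\sqrt{3/2}\,e^{\Lambda_0}$, which proves Theorem 1. □

## Appendix B. The experiment in Theorem 2

A narrow-band input allows least squares to fit almost any signal in that band. The lagged outputs can then be combined into a filter which attenuates the noise outside the band, at the price of a large gain inside it. We first construct the filter and then the input.

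Put

$$\alpha=\frac n{60N},\qquad h=\max\Big\{\alpha,\frac{1-\eta}{1+\eta}\Big\},\qquad \eta'=\frac{1-h}{1+h},\qquad A_0(z)=(1-\eta'z)^n .$$

Then $\alpha\le1/120$, $0\le\eta'\le\eta$ and $\eta'<1$. In this appendix $x=\tan(\omega/2)$.

### B.1. The filter

The construction is a rational variant of the Geronimus polynomials of a circular arc (Simon, 2005).

**Lemma B.1.** *There is a function $R=p/A_0$, with $p$ real of degree at most $n$ and $R(0)=1$, such that*

$$|R(\omega)|^2\le(1+\alpha^2)\kappa_0\times\begin{cases}25^n,&|x|\le2\alpha,\\ 1+\alpha^2/(x^2-\alpha^2),&|x|>2\alpha,\end{cases}$$

*where $\kappa_0=(1+2n\alpha^2/(5h))^{-1}$.*

**Proof.** Let

$$\zeta=\frac{1-z}{1+z},\qquad \xi^2=\zeta^2+\alpha^2,\qquad \gamma=\sqrt{h^2+\alpha^2},\qquad \lambda_\pm=\frac{\gamma\pm\xi}{\zeta+h},$$

and define

$$R_0=\frac{\lambda_+^n+\lambda_-^n}2+\frac\zeta\xi\,\frac{\lambda_+^n-\lambda_-^n}2 .$$

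This expression is even in $\xi$, and $(\zeta+h)^nR_0$ is a real polynomial in $\zeta$ of degree at most $n$. Since $\zeta+h=(1+h)(1-\eta'z)/(1+z)$, the function $R_0$ has the form $p/A_0$.

On the unit circle, $\zeta=ix$. If $|x|>\alpha$, then $\xi$ is imaginary and $\gamma\pm\xi=|\zeta+h|e^{\pm i\varphi}$ for some real $\varphi$. Hence

$$|R_0|^2=\cos^2n\varphi+\frac{x^2}{x^2-\alpha^2}\sin^2n\varphi\le1+\frac{\alpha^2}{x^2-\alpha^2}.$$

For every real $x$ we have $|\lambda_\pm|\le1+\sqrt2$, because $h\ge\alpha$. Using $\lambda_+-\lambda_-=2\xi/(\zeta+h)$, we get

$$|R_0|\le(n+1)(1+\sqrt2)^n\le5^n.$$

At $z=0$ we have $\zeta=1$, and we take $\xi=\sqrt{1+\alpha^2}$. Then $|\lambda_-|\le\lambda_+$ and

$$\lambda_+\ge1+\frac{\gamma-h}{1+h}\ge1+\frac{\alpha^2}{5h}.$$

The coefficients of $\lambda_\pm^n$ in $R_0$ are $(1\pm1/\xi)/2\ge0$, so $R_0(0)\ge\lambda_+^n/\xi$. Take $R=R_0/R_0(0)$ and apply Bernoulli's inequality. □

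### B.2. The input

Choose $n$ distinct frequencies $\vartheta_j\in[-4\alpha,4\alpha]$, symmetric about zero. Let $u(t)$ be a non-zero real multiple of $\sum_je^{i\vartheta_jt}$. Let $B_0$ be arbitrary, and let the system run from $t=-\infty$, with $\sigma=1$.

The input columns of $\Phi$ span the $n$-dimensional space $U$ of real combinations of these sinusoids. Thus $W$ dominates a $\chi^2_n$ variable.

Let $\Pi$ be the orthogonal projection on $U^\perp$, and define $w(\omega)=\|\Pi(e^{i\omega t})_{t=1}^N\|^2$. Then $0\le w\le N$ and $\langle w\rangle=N-n$.

Interpolate $\omega\mapsto e^{i\omega(t-(N+1)/2)}$ at the nodes $\vartheta_j$ by a polynomial of degree $n-1$. As a function of $t$, the interpolant belongs to the complexification of $U$. The $n$th derivative in $\omega$ is at most $(N/2)^n$ in modulus. The interpolation remainder therefore gives, for $|\omega|\le4\alpha$,

$$w(\omega)\le N\Big(\frac{(4N\alpha)^n}{n!}\Big)^2\le N\Big(\frac{\exp(1)}{15}\Big)^{2n}\le N\,25^{-n}.$$

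The set $\{|x|\le2\alpha\}$ is contained in $\{|\omega|\le4\alpha\}$. Using Lemma B.1 and $d\omega\le2\,dx$, we find

$$\langle w|R|^2\rangle\le(1+\alpha^2)\kappa_0N\Big(\frac{4\alpha}\pi+1+\frac{\alpha\log3}\pi\Big)\le\kappa_0N(1+3\alpha)\le\kappa_0N+n .$$

Also,

$$N(1-\kappa_0)\ge N\min\Big\{\frac12,\frac{n\alpha^2}{5h}\Big\}\ge\frac{\Delta}{18000}.$$

Hence

$$\Delta':=\langle w(1-|R|^2)\rangle\ge\frac{\Delta}{18000}-2n. \tag{B.1}$$

### B.3. Bound on the probability

Let $m=1-R$ and $v=\Pi\,(m(q^{-1})e(t))_{t=1}^N$. The polynomial $A_0m$ has degree at most $n$ and no constant term. Applied to $y$, it gives a combination of the output regressors which equals $m(q^{-1})e$ plus an element of $U$. Thus $v$ lies in the range of $\Phi$, and

$$(e^Tv)^2\le W\|v\|^2 .$$

By the spectral representation of white noise,

$$a:=Ee^Tv=\langle w\operatorname{Re}m\rangle,\qquad b:=E\|v\|^2=\langle w|m|^2\rangle,\qquad 2a-b=\Delta'.$$

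Suppose that $\Delta'>0$. Then $a>0$ and $a^2\ge b\Delta'$. The Gaussian fourth moment formula and Bessel's inequality give

$$\operatorname{Var}(e^Tv)=b+\sum_{s,t}E[e(s)v(t)]\,E[e(t)v(s)]\le2b .$$

If $W\le r$, then either $e^Tv<a/2$ or $\|v\|^2\ge a^2/(4r)$. By the inequalities of Chebyshev and Markov,

$$\Delta'\Pr\{W\le r\}\le8+4r .$$

This is also trivially true when $\Delta'\le0$. With (B.1) it yields

$$\Pr\{W\le r\}\le18000(8+4r+2n)/\Delta,$$

which proves (5). □

## Appendix C. Proof of Theorem 3

We show that $W$ is approximately a $\chi^2$ variable plus a deterministic shift (Lemmas C.1 and C.2). We then find an experiment with the largest possible shift (Lemma C.3).

### C.1. Notation and bounds on the filters

Put

$$K=n\frac{1+\eta}{1-\eta},\qquad\beta=\frac{4n^2K}N,\qquad\varepsilon^2=\frac K{N-nK}.$$

The hypothesis of the theorem is $nK/N\to0$. Take $\sigma=1$ and condition on the input and initial conditions.

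The variable $W$ depends only on the range of $\Phi$. After a deterministic change of basis and the removal of zero columns, we may assume that $\Phi$ has $d\le2n$ columns and that $G=\Phi^T\Phi$ satisfies $EG=I$. The columns have the form $\Phi_i=b_i+M_ie$. Here $b_i$ is deterministic, and $M_i$ is the strictly lower triangular Toeplitz matrix of an admissible function $m_i$, with $D=A_0$. Define

$$M(\psi)=\sum_i\psi_iM_i,\qquad S=\Phi^Te,\qquad c_i=E\operatorname{tr}(\Phi^TM_i\Phi),\qquad\gamma=\varepsilon\sqrt d .$$

Then $\gamma\to0$ uniformly over the experiments, and $\|M(\psi)\|_F\le\|\psi\|$.

**Lemma C.1.** *We have $\|M(\psi)\|\le\varepsilon\|\psi\|$ and*

$$\sum_iM_i^TM_i\preceq\varepsilon^2I,\qquad\sum_iM_iM_i^T\preceq\varepsilon^2I. \tag{C.1}$$

**Proof.** Let $m=\sum_i\psi_im_i=\sum_{k\ge1}h_kz^k$, where $\psi$ may be complex. It is a linear combination of the orthonormal functions

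$$\frac{z\sqrt{1-|\alpha_k|^2}}{1-\alpha_kz}\prod_{j<k}\frac{z-\bar\alpha_j}{1-\alpha_jz},\qquad k=1,\dots,n$$

(Ninness & Gustafsson, 1997). On the unit circle their squared moduli sum to at most $K$. Thus $\|m\|_\infty^2\le K\langle|m|^2\rangle$.

The Hankel matrix $(h_{i+j-1})_{i,j\ge1}$ has rank at most $n$ and norm at most $\|m\|_\infty$. Its squared Frobenius norm $\sum_kk|h_k|^2$ is therefore at most $nK\langle|m|^2\rangle$. It follows that

$$\|\psi\|^2\ge\|M(\psi)\|_F^2=\sum_k(N-k)_+|h_k|^2\ge(N-nK)\langle|m|^2\rangle\ge\|m\|_\infty^2/\varepsilon^2 .$$

Hence $\sum_i|m_i(\omega)|^2\le\varepsilon^2$ for every $\omega$. All three assertions follow from Parseval's identity. □

We also use (C.1) in its dual form $\|\sum_iM_ix_i\|^2\le\varepsilon^2\sum_i\|x_i\|^2$, and likewise with $M_i^T$.

### C.2. Expansion of $W$

We need three standard Gaussian inequalities (Nourdin & Peccati, 2012). For a polynomial $f$ and a polynomial vector field $a$ in $e$,

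$$\operatorname{Var}f\le E\|\nabla f\|^2,\qquad E(e^Ta-\operatorname{div}a)^2\le E\|a\|^2+E\|\nabla a\|_F^2. \tag{C.2}$$

If $f$ has degree at most two, then also $Ef^4\le81(Ef^2)^2$. The interpolation argument below is the usual one in Stein's method, described in the same book.

**Lemma C.2.** *We have $\|c\|\le\varepsilon d$ and*

$$\sup_r\big|\Pr\{\|S\|^2\le r\}-\Pr\{\chi_d^2\le r\}\big|\le C\sqrt\gamma. \tag{C.3}$$

*Moreover, uniformly over the experiments as $\gamma\to0$,*

$$W=\|S\|^2+\|c\|^2+O_P\big(\gamma\|c\|^2+\gamma\sqrt d\big). \tag{C.4}$$

**Proof.** The first assertion follows from

$$|c^T\psi|\le\|M(\psi)\|\,E\operatorname{tr}G\le\varepsilon d\|\psi\|.$$

*The Gram matrix.* Let $Y=G-I$. Since $\nabla Y_{ij}=M_i^T\Phi_j+M_j^T\Phi_i$, (C.1) gives

$$\sum_{i,j}\|\nabla Y_{ij}\|^2\le4\varepsilon^2\operatorname{tr}G. \tag{C.5}$$

Thus $E\|Y\|_F^2\le4\gamma^2$. The fourth moment bound and Minkowski's inequality give $E\|Y\|_F^4\le C\gamma^4$.

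*The vector $S$.* We have $\operatorname{div}\Phi_i=\operatorname{tr}M_i=0$. Gaussian integration by parts therefore gives

$$E[S_if(S)]=\sum_jE[T_{ij}\partial_jf(S)],\qquad T_{ij}=\Phi_i^T\nabla S_j=G_{ij}+e^TM_j\Phi_i .$$

The last term has mean $\operatorname{tr}(M_jM_i)=0$ and gradient $M_j\Phi_i+M_i^TM_j^Te$. By (C.1) and (C.2), its variances sum to at most $4\gamma^2$. Hence $ESS^T=I$ and $E\|T-I\|_F\le4\gamma$.

Let $\xi\sim N(0,I_d)$ be independent of $e$, and let $f$ be smooth and 1-Lipschitz with bounded second derivatives. Put $S_t=\sqrt t\,S+\sqrt{1-t}\,\xi$. Then

$$\frac d{dt}Ef(S_t)=\frac12\sum_{i,j}E\big[(T-I)_{ij}\partial_{ij}f(S_t)\big]=\frac{E[\xi^T(T-I)\nabla f(S_t)]}{2\sqrt{1-t}} .$$

The numerator is at most $4\gamma$ in modulus, so $|Ef(S)-Ef(\xi)|\le4\gamma$. By approximation this holds for every 1-Lipschitz $f$. The density of $\|\xi\|$ is bounded uniformly in $d$. Applying the inequality to ramp functions of the norm, of width $\sqrt\gamma$, proves (C.3).

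*The vector $X=YS$.* Write $X_i=e^Ta_i$, where $a_i=\sum_j\Phi_jY_{ji}$. Then

$$\nabla a_i=\sum_jM_jY_{ji}+\sum_j\Phi_j(\nabla Y_{ji})^T .$$

Using $\|M(\psi)\|_F\le\|\psi\|$ and (C.5), we get

$$\sum_i\big(\|a_i\|^2+\|\nabla a_i\|_F^2\big)\le(\|G\|+2)\|Y\|_F^2+8\gamma^2\|G\|^2 .$$

Since $\|G\|\le1+\|Y\|_F$, the expectation is at most $C\gamma^2$ when $\gamma\le1$. By (C.2),

$$\sum_iE(X_i-\operatorname{div}a_i)^2\le C\gamma^2.$$

Next,

$$\operatorname{div}a_i=\operatorname{tr}(\Phi^TM_i\Phi)+\Phi_i^T\sum_jM_j\Phi_j .$$

The vector formed by the second terms has norm at most $\gamma\|G\|$. The first term has mean $c_i$ and gradient $\sum_jM_j^T(M_i+M_i^T)\Phi_j$. By (C.1) and (C.2), its variances sum to at most $4\varepsilon^4d$. Altogether,

$$E\|X-c\|^2\le C\gamma^2. \tag{C.6}$$

*Conclusion.* With probability tending to one, $\|Y\|\le1/2$. On this event $G^{-1}=I-Y+YG^{-1}Y$, so

$$W=S^TG^{-1}S=\|S\|^2-S^TX+X^TG^{-1}X .$$

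We have $E(S^Tc)^2=\|c\|^2\le\gamma^2d$ and $E\|S\|^2=d$. With (C.6), these give $S^TX=O_P(\gamma\sqrt d)$. Finally,

$$X^TG^{-1}X=(1+O_P(\gamma))(\|c\|+O_P(\gamma))^2,$$

and (C.4) follows. □

### C.3. The largest shift

By Lemma C.2, $\|c\|^2\le(1+o(1))\beta$ in every experiment.

**Lemma C.3.** *There are experiments with $d=2n$ and $\|c\|^2\ge(1-o(1))\beta-o(1)$.*

**Proof.** Take $A_0=(1-\eta z)^n$ and

$$m(z)=\frac{p(z)}{A_0(z)}=\frac{(1-\eta)z}{1-\eta z}\cdot\frac1n\sum_{j=0}^{n-1}\Big(\frac{z-\eta}{1-\eta z}\Big)^j .$$

On the unit circle, $|m|\le1$ and $|dm/d\omega|\le K$, and $m=1$ at $\omega=0$. The orthonormality used in Lemma C.1 gives $\langle|m|^2\rangle=1/K$. The Toeplitz matrix $M$ of $m$ therefore satisfies $\|M\|\le1$ and $\|M\|_F^2\le N/K$.

We choose $B_0$ so that the direction corresponding to $m$ is the only one not excited by the input. Let $\vartheta_j=2\pi j/N$ for $|j|\le n-1$, and put $Q(z)=\prod_j(1-e^{i\vartheta_j}z)$.

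The polynomials $p$ and $A_0$ have no common zero, and at least one of them has degree $n$. Their Sylvester matrix is thus non-singular. There are therefore real polynomials $B_0$ and $\tilde p$, of degree at most $n$ and without constant term, such that

$$pB_0+\tilde pA_0=zQ. \tag{C.7}$$

The right-hand side has degree $2n$ and no zero outside the closed unit disc. Hence $A_0$ and $B_0$ also have no common zero, and at least one of them has degree $n$.

Take $u(t)=\lambda\sum_je^{i\vartheta_jt}$ with $\lambda>0$, and use the initial conditions of the noise-free steady state. Let $U$ be the real space, of dimension $2n-1$, spanned by these sinusoids.

A combination $p_1(q^{-1})y+p_2(q^{-1})u$ of the regressors has deterministic part $((p_1B_0+p_2A_0)/A_0)u$. Since the Sylvester matrix of $A_0$ and $B_0$ is non-singular, these deterministic parts fill $U$. By (C.7), the choice $(p_1,p_2)=(p,\tilde p)$ has no deterministic part and equals $Me$.

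We can therefore choose a basis in which the last column of $\Phi$ is $Me/\|M\|_F$, while the other columns converge in $L^2$ to an orthonormal basis of $U$ as $\lambda\to\infty$. In this basis $EG\to I$. In any basis, the norm of the normalised vector $c$ is

$$\|c\|=\sup\big\{E\operatorname{tr}\big((EG)^{-1}\Phi^TM(\psi)\Phi\big):\ E\|\Phi\psi\|^2\le1\big\}.$$

Take $\psi$ to be the last basis vector, and let $P_U$ denote the projection on $U$. Then

$$\liminf_{\lambda\to\infty}\|c\|\ge\frac{\operatorname{tr}(P_UM)}{\|M\|_F}+\frac{\operatorname{tr}(M^TMM)}{\|M\|_F^3}\ge\frac{\operatorname{tr}(P_UM)-1}{\|M\|_F}. \tag{C.8}$$

The sinusoids are orthogonal on $\{1,\dots,N\}$. Thus $\operatorname{tr}(P_UM)$ is the sum over $j$ of the $N$th Fejér means of $m$ at $\vartheta_j$. The Fejér kernel has mass at most $C/(Ns)$ outside $[-s,s]$, and $|m(\omega)-1|\le\min(2,K|\omega|)$. Taking $s=(KN)^{-1/2}$, each mean differs from one by at most

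$$C\big(nK/N+\sqrt{K/N}\big)=o(1).$$

Hence $\operatorname{tr}(P_UM)=(2n-1)(1+o(1))$. For $\lambda$ large enough, (C.8) gives

$$\|c\|\ge(1-o(1))\sqrt\beta-2\sqrt{K/N}.$$

It follows that $\|c\|^2\ge(1-o(1))\beta-8nK/N$. □

### C.4. Completion of the proof

By Lemma C.2, uniformly over all experiments,

$$W\le\|S\|^2+\beta+o_P(\beta+\sqrt n).$$

The distribution function of $\|S\|^2$ is within $o(1)$ of that of $\chi_d^2$, where $d\le2n$. The resulting probability bounds are uniform, so they remain valid after averaging over the input and initial conditions. For the experiments of Lemma C.3, the display holds with equality and $d=2n$.

Changing the fixed level $1-\delta$ by $o(1)$ changes the $\chi^2_{2n}$ quantile by $o(\sqrt n)$. This follows from continuity when $n$ is bounded, and from the central limit theorem when $n\to\infty$. This proves (6).

For (7), note that $\beta/(2\sqrt n)\to2\tau$. If $\tau=0$, the result follows because the density of $\chi^2_{2n}$ is at most $C/\sqrt n$. If $\tau>0$, then $n\to\infty$, and $(\chi^2_{2n}-2n)/(2\sqrt n)$ converges in distribution to a standard normal variable. This gives (7), including the case $\tau=\infty$. □

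## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Borwein, P., & Erdélyi, T. (1995). *Polynomials and polynomial inequalities*. New York: Springer.

Campi, M. C., & Weyer, E. (2005). Guaranteed non-asymptotic confidence regions in system identification. *Automatica*, 41, 1751–1764.

Carè, A., Weyer, E., Csáji, B. Cs., & Campi, M. C. (2024). Signed-perturbed sums estimation of ARX systems: Exact coverage and strong consistency. arXiv:2402.11528.

Chen, F., Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Csáji, B. Cs., Campi, M. C., & Weyer, E. (2015). Sign-perturbed sums: A new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. *IEEE Transactions on Signal Processing*, 63, 169–181.

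de la Peña, V. H., Lai, T. L., & Shao, Q.-M. (2009). *Self-normalized processes*. Berlin: Springer.

Dereziński, M., & Warmuth, M. K. (2017). Unbiased estimates for linear regression via volume sampling. *Advances in Neural Information Processing Systems*, 30.

Kiviet, J. F., & Phillips, G. D. A. (2009). Higher-order asymptotic expansions of the least-squares estimation bias in first-order dynamic regression models. UvA-Econometrics Discussion Paper 2009/09.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

Ljung, L. (1999). *System identification: Theory for the user* (2nd ed.). Prentice-Hall.

Nickell, S. (1981). Biases in dynamic models with fixed effects. *Econometrica*, 49, 1417–1426.

Ninness, B., & Gustafsson, F. (1997). A unifying construction of orthonormal bases for system identification. *IEEE Transactions on Automatic Control*, 42, 515–521.

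Nourdin, I., & Peccati, G. (2012). *Normal approximations with Malliavin calculus*. Cambridge University Press.

Pintelon, R., Schoukens, J., & Vandersteen, G. (1997). Frequency domain system identification using arbitrary signals. *IEEE Transactions on Automatic Control*, 42, 1717–1720.

Simon, B. (2005). *Orthogonal polynomials on the unit circle*. American Mathematical Society.

Simpson, L., Baumgärtner, K., Köhler, J., & Diehl, M. (2026). Finite-sample bounds for multi-output system identification. arXiv:2603.19073.

Weyer, E., & Campi, M. C. (2002). Non-asymptotic confidence ellipsoids for the least-squares estimate. *Automatica*, 38, 1539–1547.

Ziemann, I., Tsiamis, A., Lee, B., Jedra, Y., Matni, N., & Pappas, G. J. (2023). A tutorial on the non-asymptotic theory of system identification. arXiv:2309.03873.
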